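# Eigenvalue Constraints on Mobile Robot Networks Can Enforce Any Local Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical robots in $\mathbb R^d$, joined by links of weight $e^{-\|x_i-x_j\|}$, can change the spectrum of their adjacency matrix only by moving. We show that, for every $d\ge2$ and every norm, confining this spectrum to a finite union of intervals can force the robots to obey any given finite set of tiling rules. Three consequences follow. Some union of intervals contains the spectrum of an infinite formation but of no finite or periodic one. For one fixed union of intervals, it is undecidable whether a finite team of unrestricted size can realize two prescribed eigenvalue counts. Finally, unless $\mathsf{EXP}=\mathsf{NEXP}$, no algorithm polynomial in $n$ decides whether $n$ robots can match $O(\log n)$ given spectral moments to inverse polynomial accuracy. On the line, by contrast, every union of intervals that can be met with a margin can be met by a finite or periodic formation.

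## I. Introduction

The eigenvalues of a communication network govern how a team of robots averages, synchronizes and spreads information. Zavlanos, Preciado and Jadbabaie [1] proposed to control the entire adjacency spectrum through motion. In their model, link weights decay exponentially with the $\ell_1$ or $\ell_2$ distance, and the robots descend a potential built from spectral moments. Their analysis presupposes a realizable target. This leaves open which spectral specifications a formation can meet, and what meeting one forces it to look like.

Related design problems have been studied for a single eigenvalue [2], for local changes of edges [3], and for freely chosen weights [4]. Realizing a real spectrum by an arbitrary nonnegative matrix is NP-hard [5]. So is a subset selection problem for the exponential kernel in the plane [6]. Forbidden spectral intervals have been studied for cubic graphs [7], and periodic approximation of spectra is well understood in dimension one [8]. Tilings give undecidability and NEXP-hardness for many-body Hamiltonians [9], [10], where the rules are written into the interactions on a given lattice. In the model of [1] there is no lattice, the robots have no internal states, and the interaction is fixed.

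In this paper we show that a list of permitted eigenvalue intervals can supply all of this structure. For $d\ge2$ and any norm, such a list can make the robots form labeled groups that are arranged locally as a grid and obey any given local rule (Theorem 4). We deduce that:

- spectral gaps can exclude every finite or periodic formation while admitting an aperiodic one (Corollary 11);
- the attainable eigenvalue counts can be any recursively enumerable set (Corollary 13);
- the truncated moment problem of [1], with $O(\log n)$ moments, has no algorithm polynomial in $n$ unless $\mathsf{EXP}=\mathsf{NEXP}$ (Corollary 14).

All of these hold with a positive spectral margin. To our knowledge they are the first results of this kind for position-dependent networks.

The proof has a spectral half and a geometric half. A narrow interval around the top eigenvalue makes groups of robots behave as hard spheres, and the vanishing of the trace forces them to bond. The bonds then demand so many nearby spheres that there is no room for a cycle of the intended grid to stay open. The use of Perron simplicity and zero trace to split a spectrum is borrowed from [5]. Encoding the input in a size follows [10], and crowding of tangent disks is used for hardness in [11].

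Section II states the problem and the main theorem. Sections III and IV contain the two halves of the proof, and Section V derives the consequences.

## II. Preliminaries & Problem Definition

### A. Notation and Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, into which we absorb the decay rate. We use an Auerbach basis $\mathbf e_1,\dots,\mathbf e_d$, so that $|y|_\infty\le\|y\|\le|y|_1$. A *formation* is a nonempty, finite or countable family $x=(x_i)$ of points whose matrix $A=A(x)$,
$$a_{ii}=0,\qquad a_{ij}=e^{-\|x_i-x_j\|}\quad(i\ne j),$$
is bounded on $\ell^2$. Eigenvectors are normalized. The *coupling* of vectors $\phi,\phi'$ on two disjoint groups of robots is $\sum_{i,j}\phi(i)a_{ij}\phi'(j)$.

A *packing* is a set of points at mutual distance at least 1. If the points of a set are at least $R\ge1$ apart and $y$ is one of them, a volume count gives
$$\sum_{\|y'-y\|\ge r}e^{-\|y'-y\|}\le C_d\,e^{-r}\qquad(R\le r\le3R).\tag{1}$$

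**Lemma 1.**

(i) *If the top of the spectrum of $A$ is an eigenvalue, it is simple and has a positive eigenvector.*

(ii) *Every eigenpair satisfies $\sum_je^{-\|x_i-x_j\|}\phi(j)=(1+\lambda)\phi(i)$. If there are $n$ robots and the $n$ eigenvalues are at least $g$ apart, then $|\phi(i)\phi(j)|\le C(n,g)e^{-\|x_i-x_j\|}$.*

(iii) *A sequence of formations with $\|A\|\le3$, each with a robot at the origin, has a locally convergent subsequence. Along it, the entries of $p(A)$ converge to those of the limit for every polynomial $p$.*

(iv) *A sequence of $n$-robot formations has a subsequence that splits into mutually receding groups of convergent shape. The limiting spectrum is the union of the spectra of the limiting groups.*

*Proof.* For (i), if $\phi$ is a top eigenvector then so is $|\phi|$, which the eigenvalue equation makes positive. Thus no top eigenvector has a zero entry. In (ii), the identity is the eigenvalue equation. Moreover, $\phi\phi^T$ is a polynomial in $A$ of degree less than $n$ with bounded coefficients, and every walk from $i$ to $j$ has weight at most $e^{-\|x_i-x_j\|}$. In (iii), the norm bound limits the number of robots in a unit ball. This gives compactness and uniform convergence of the sums over walks. For (iv), let every difference $x_i-x_j$ converge or tend to infinity. ∎

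**Lemma 2.** *Let $\Lambda\subset\mathbb R$ be finite with smallest gap $g$. Let $A_0,B$ be self-adjoint, with $\operatorname{spec}A_0$ within $g/10$ of $\Lambda$ and $\|B\|\le g/10$. For $\lambda\in\Lambda$, let $H_\lambda$ be the compression of $A_0+B$ to the spectral subspace of $A_0$ near $\lambda$. Then the part of $\operatorname{spec}(A_0+B)$ near $\lambda$ is within Hausdorff distance $2\|B\|^2/g$ of $\operatorname{spec}H_\lambda$, and has the same total multiplicity.*

*Proof.* Write $A_0+B=\begin{pmatrix}H_\lambda&E\\E^T&H'\end{pmatrix}$, where $\|E\|\le\|B\|$. For $|z-\lambda|\le g/5$ we have $\|(H'-z)^{-1}\|\le2/g$. The Schur complement therefore differs from $H_\lambda-z$ by at most $2\|B\|^2/g$, which gives one inclusion. For the other, extend an approximate eigenvector $\psi$ of $H_\lambda$ by $-(H'-z)^{-1}E^T\psi$. The multiplicity is constant along $A_0+tB$. ∎

### B. Problem Definition

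A *mask* is a finite union of disjoint compact intervals with rational endpoints. A *submask* is the union of some of these intervals.

**Problem 3 (Spectral realizability).** Given a mask $\Sigma$, and possibly the number of eigenvalues wanted in some submasks, determine the formations with spectrum in $\Sigma$ that have those counts.

Let $\mathcal A$ be a finite alphabet and $\circ$ an additional blank symbol. A *pattern* is a map $\omega:\mathbb Z^d\to\mathcal A\cup\{\circ\}$ that is not identically blank. Let $\Omega$ be a nonempty translation-invariant set of patterns, for example the tilings by a set of Wang tiles.

An *$\Omega$-array* is a set of points of $\mathbb R^d$, called *nodes*, with labels in $\mathcal A$ and partial maps $S_y$ between nodes, for $y\in\{\pm\mathbf e_j\}$. It must look locally like a pattern. Precisely, for each node $I$ there are $\omega\in\Omega$ and a map $\psi$ from $\{z:|z|_1\le2,\ \omega(z)\ne\circ\}$ to the nodes such that:

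- $\psi(0)=I$, and $\psi(z)$ has label $\omega(z)$;
- for $z$ in the domain with $|z|_1\le1$, the node $S_y\psi(z)$ is defined exactly when $\omega(z+y)\ne\circ$, and then equals $\psi(z+y)$.

The array has *scale $T$ and accuracy $\zeta$* if always $\big|\,\|\psi(z)-I\|/T-\|z\|\,\big|\le\zeta$.

**Theorem 4.** *Let $d\ge2$, and fix any norm, any $\Omega$ as above and $0<\zeta<1$. There are a mask $\Sigma\subset[-3,3]$, disjoint submasks $\Sigma_\alpha$ for $\alpha\in\mathcal A$, a compact set $\Sigma'\subset\operatorname{int}\Sigma$ and constants $C,T$ with the following properties.*

(a) *For every $\omega\in\Omega$ there is a formation with spectrum in $\Sigma'$ whose total multiplicity in $\Sigma_\alpha$ is the number of occurrences of $\alpha$ in $\omega$. It has at most $C$ robots per nonblank site. If $\omega$ has no blanks, it is uniformly discrete and relatively dense.*

(b) *Every formation with spectrum in $\Sigma$ determines an $\Omega$-array of scale $T$ and accuracy $\zeta$, whose nodes are the centroids of disjoint groups of robots. This assignment commutes with isometries. The number of nodes labeled $\alpha$ is the total multiplicity in $\Sigma_\alpha$. If no pattern in $\Omega$ has a blank, the array is nonempty.*

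## III. Control of Bonds by Spectral Masks

### A. Blueprints

A *blueprint* is a finite forest of rooted trees, called *modules*, each with at least one edge. Its vertices are called *types* and form a set $V$. It carries the following data:

- a sign $s_v=\pm1$ that is constant on each module;
- for each nonroot $w$, a unit vector $u_w$ pointing to its parent, with $\|u_w-u_{w'}\|>1$ for siblings $w,w'$;
- a set of nonroot leaves, called *terminals*, each with a *color*.

There is a *channel* for each nonroot $w$, whose two *sides* are $w$ and its parent. There is also a channel for each color $\chi$, whose sides are the positive and the negative terminals of that color. We call $w$ the *upper* channel of the type $w$. All other channels of a type are its *lower* channels. The *level* $j_c$ of a channel $c$ is the depth of $w$ if $c=w$, and is $|V|$ if $c$ is a color.

A *layout* is a nonempty packing made of disjoint copies of modules, each child $w$ lying at the position of its parent minus $u_w$. Each terminal $v$, at position $y$, must be *linked* to a terminal at $y-u_v$ with the same color, the opposite sign and direction $-u_v$. Tree edges and links are called *bonds*. Two unbonded points must be at least 2 apart if they share a channel or are both terminals.

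A *$\theta$-assembly* is a nonempty packing with types that satisfies a much weaker condition:

> **(H)** If $S$ consists of one or two points on one side of a channel, then at least $|S|$ points on the other side lie within distance $1+\theta$ of $S$.

**Theorem 5.** *For every blueprint and $0<\theta<1$ there are a mask $\Sigma\subset[-3,3]$, distinct intervals $J_v$ of it for $v\in V$, a compact set $\Sigma'\subset\operatorname{int}\Sigma$ and $R_*>0$ such that the following hold.*

(a) *Dilating any layout and replacing each point by a finite group of distinct robot positions, depending only on its type, gives a formation with spectrum in $\Sigma'$.*

(b) *Every formation with spectrum in $\Sigma$ splits, compatibly with isometries, into typed clusters whose centroids, divided by $R_*$, form a $\theta$-assembly.*

*In both cases, the total multiplicity in $J_v$ is the number of points of type $v$.*

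We choose parameters in the order $\epsilon,\kappa,\gamma,b,L,\eta$. Each is sufficiently small given the earlier ones, except that $b$ and $L$ are sufficiently large. Constants in $O(\cdot)$ depend only on the blueprint and $d$. A constant $C$ may depend on everything except $\eta$ and the formation. We write $o_L(1)$ and $o_\eta(1)$ for terms that vanish as $L\to\infty$ and as $\eta\to0$.

### B. Mask Design

Choose $p_v\in(0,1/5)$ for $v\in V$, and then $\kappa$, all algebraically independent over $\mathbb Q$. Put
$$\rho=2-\kappa,\qquad\mu_v=-1+p_v\kappa.$$
The *core* of type $v$ consists of three collinear robots with spectrum $\{\rho,\mu_v,-\rho-\mu_v\}$.

To see that it exists, write the two consecutive weights as $\sqrt{1-\beta_1}$ and $\sqrt{1-\beta_2}$. Then $A+I$ has determinant $\beta_1\beta_2$, and its principal minors of order two sum to $2\beta_1+2\beta_2-\beta_1\beta_2$. The desired spectrum thus prescribes
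$$\beta_1+\beta_2=\tfrac32\kappa+O(\kappa^2),\qquad\beta_1\beta_2=3p_v(1-p_v)\kappa^2+O(\kappa^3).$$
The discriminant is positive. So the core exists, has diameter $O(\kappa)$, and can be deformed continuously to realize nearby spectra. Its eigenvectors do not vanish at an end robot, since the first two rows of the eigenvalue equation would then give the eigenvalue $-1$.

Let $\Lambda_v^0$ consist of the core spectrum, the numbers $\pm\mu_w$ for each child $w$ of $v$, and $0$ if $v$ is a terminal. These numbers are distinct, with gaps at least a constant times $\kappa$. The next lemma applies to every formation with nearly this spectrum, whatever its shape.

**Lemma 6.** *There is $C_1\ge1$ with the following property. Suppose that a formation of $|\Lambda_v^0|$ robots has its ordered eigenvalues sufficiently close to those of $\Lambda_v^0$. Then its eigenvectors near $\mu_v$ and $\rho$ satisfy $|\phi_\mu|\le C_1\phi_\rho$ entrywise, and $\phi_\rho\ge1/C_1$ at three or more robots.*

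*Proof.* It suffices to prove the bounds along a subsequence of any sequence whose spectra tend to $\Lambda_v^0$. Apply Lemma 1(iv). Each limiting group has trace zero, so by independence a single group carries all three core eigenvalues. This group has at least three robots. On it, $\phi_\rho$ tends to a positive vector, and $|\phi_\mu(j)|$ stays bounded below at some robot $j$. By Lemma 1(ii), $|\phi_\mu(i)|$ is at most a constant times $e^{-\|x_i-x_j\|}$, whereas $(1+\lambda_{\max})\phi_\rho(i)\ge e^{-\|x_i-x_j\|}\phi_\rho(j)$. ∎

Fix $\gamma$ with $3\gamma C_1^2\le\epsilon$.

A *molecule* of type $v$ consists of a core and some antennas. One end of the core is at the origin, which we call the *center*, and the core extends in direction $-u_v$. For a root, any direction will do. For each child $w$ there is an antenna of two robots on the ray through $-u_w$, at distances $L_w$ and $L_w+\log(1/|\mu_w|)$. In isolation this pair has eigenvalues $\pm\mu_w$. A terminal of color $\chi$ instead has an antenna of one robot, at $-L_\chi u_v$, where $L_\chi$ may depend on $v$. We allow small changes in the spacings of the core and of the pairs.

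**Lemma 7.** *Let $\rho',\mu_v',\mu_w'$ be within $1/L$ of $\rho,\mu_v,\mu_w$, and let $|\sigma_ce^{2j_cL}-1|<1/L$ for the lower channels $c$ of $v$. Then some molecule of type $v$ has the eigenvalues*
$$\rho',\quad\mu_v',\quad\mu_w'\text{ and }-\mu_w'-\sigma_w\ \ (w\text{ a child}),\quad-\sigma_\chi\ \ (v\text{ a terminal}),$$
*and one more determined by the trace. Its spacings are within $o_L(1)$ of the nominal ones, and $e^{2L_c}\sigma_c=K_c+o_L(1)$. Here $K_w=6+O(\kappa)$ and $K_\chi=\frac32+O(\kappa)$ may depend on $v$ but not on $L$.*

*Proof.* Treat the weights between different parts of the molecule as a perturbation. Those between the core and antenna $c$ equal $e^{-L_c}(1+O(\kappa))$. The factor in parentheses converges as $L\to\infty$, because $\|tu+y\|-t$ is monotone in $t$ for a unit vector $u$. Weights between two antennas are $o_L(1)e^{-L_c}$ by the sibling condition, provided that the $L_c-j_cL$ stay bounded.

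Use the unperturbed eigenvectors as a basis. The top vectors of the core and of a pair have coupling $(\sqrt6+O(\kappa))e^{-L_c}$ and eigenvalue gap $1+O(\kappa)$. The other couplings between the core and the pair are $O(\kappa)e^{-L_c}$, across gaps of order at least $\kappa$. By second-order perturbation theory, the two eigenvalues of the pair sum to $-(K_w+o_L(1))e^{-2L_w}$. For a one-robot antenna, the coupling constant is $\sqrt3+O(\kappa)$ and the gap is $2+O(\kappa)$, which gives $K_\chi$.

Now parametrize molecules by the unperturbed values of $\rho,\mu_v,\mu_w$ and the numbers $K_ce^{2(j_cL-L_c)}$. The map to $(\rho',\mu_v',\mu_w',\sigma_ce^{2j_cL})$ is continuous and tends uniformly to the identity near the nominal point. Brouwer's theorem completes the proof. ∎

**Lemma 8.** *Place two molecules from Lemma 7 with centers at distance $r$, where $r$ is sufficiently large given $L$.*

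(i) *Their top eigenvectors have coupling at most $C_2e^{-r}$, with $C_2$ independent of $L$.*

(ii) *If they are a child $w$ and its parent, displaced along $u_w$, their eigenvectors near $\mu_w$ have coupling $\pm(g_w+o_L(1))e^{j_wL-r}$, with $g_w>0$ independent of $L$.*

(iii) *If they are terminals facing each other as in a link of color $\chi$, their top eigenvectors have coupling $(\frac{27}4+O(\kappa))e^{-r}$. Their eigenvectors near $0$ have coupling $\pm(\frac32+O(\kappa))e^{-r}/\sigma_\chi$.*

*Proof.* By Lemma 1(ii), an eigenvector $\phi$ that comes from the core satisfies $|\phi(i)|\le C'e^{-\|y_i\|}$, where $y_i$ is the position relative to the center and $C'$ is independent of $L$. This proves (i). It also bounds the field $\Phi(y)=\sum_i\phi(i)e^{-\|y-y_i\|}$ by a constant times $e^{-\|y\|}$.

For (ii), let $\phi$ be the eigenvector of the child, and write $u=u_w$, $\mu=\mu_w$. We compute the limit of $e^t\Phi(tu)$ as $t\to\infty$ and then $L\to\infty$. The core contributes $g=(1+\mu)\phi^0(0)\ne0$, where $\phi^0(0)$ is the entry of the unperturbed eigenvector at the center.

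Consider an antenna of the child in direction $u'$, and put $\beta=\lim_{t\to\infty}(t-\|tu-u'\|)\le1$. If $\beta<1$, the antenna contributes nothing in the limit. This covers one-robot antennas, for which $\beta=-1$. If $\beta=1$, a supporting functional of the unit ball at $u$ also supports it at $u'$. Distances from the core to the antenna then add as they do on a line. With $a=|\mu_{w'}|$ the weight inside this pair, the eigenvalue equation on the pair shows that it contributes
$$g\,(1,\;1/a)\begin{pmatrix}\mu&-a\\-a&\mu\end{pmatrix}^{-1}\binom1a=g\,\frac{1+2\mu+\mu_{w'}^2}{\mu^2-\mu_{w'}^2}.$$
The total is $g$ times a nonzero rational function, with rational coefficients, of algebraically independent numbers. It is therefore nonzero.

The eigenvector of the parent tends to $(1,-1)/\sqrt2$ on the pair that points to the child, and to zero elsewhere. The field $\Phi$ differs at the two robots of that pair by the limiting factor $|\mu_w|\ne1$. At every robot of the parent it is at most a constant times $e^{j_wL-r}$. This proves (ii).

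In (iii), all robots are collinear, so each coupling is $e^{-r}$ times one factor $\sum_i\phi(i)e^{\|y_i\|}$ for each molecule. For the top eigenvector, the core gives $\sqrt3+O(\kappa)$ and the antenna gives $\sqrt3/2+O(\kappa)$. For the other eigenvector, the factor is $\pm e^{L_\chi}(1+o_L(1))$. ∎

Fix one $\sigma_c$ for each channel, as in Lemma 7, so that $\rho$, the $\mu_v$ and the $\sigma_c$ are linearly independent over $\mathbb Q$. Let $\Lambda_v$ be the spectrum in Lemma 7 with $\rho'=\rho$ and $\mu'=\mu$. Call its last element $\nu_v$, and put $\Lambda=\bigcup_v\Lambda_v$.

The value $\rho$ belongs to all types. The value $\lambda_c$ of a channel, namely $\mu_w$ or $-\sigma_\chi$, belongs exactly to the types on its two sides. Every other element of $\Lambda$ belongs to one type, and we call it *private*.

Define $D$ by $\frac{27}4e^{-D}=(1-2\epsilon)\gamma\eta$, and put $R=D+2b$. Let $r_w=R+b$ if $w$ is a terminal and $r_w=R$ otherwise. Set
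$$h_w=\frac{g_we^{j_wL-r_w}}{\eta},\qquad h_\chi=\frac{2(1-2\epsilon)\gamma}{9\sigma_\chi},$$
$$F_\chi=1,\qquad F_w=1+\sum_{c\text{ lower for }w}F_c,\qquad\Delta_c=F_c+h_c^2/F_c.$$
These numbers do not depend on $\eta$. As $L\to\infty$, every $\Delta_c$ tends to infinity, and
$$\Delta_v/\Delta_c\to0\quad\text{for each lower channel }c\text{ of a nonroot }v.\tag{2}$$

Put $s_{v,c}=s_v$ for lower channels and $s_{v,c}=-s_v$ for the upper channel. The two sides of any channel then have opposite signs. By Lemma 7, choose a molecule $Y_v$ with top eigenvalue $\rho$, channel eigenvalues
$$\lambda_c+s_{v,c}(\Delta_c/2-F_c)\eta,$$
and private eigenvalues within $C\eta$ of those in $\Lambda_v$.

The mask $\Sigma$ consists of:

- the interval of radius $\gamma\eta$ about $\rho$;
- the two intervals of radius $\epsilon\eta$ about $\lambda_c\pm\Delta_c\eta/2$, for each channel $c$;
- the interval of radius $\epsilon\eta$ about each private eigenvalue of each $Y_v$.

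Let $J_v$ be the interval near $\nu_v$. To obtain $\Sigma'$, multiply all radii by $1-\epsilon/2$. Finally, shrink $\Sigma$ slightly so that its endpoints are rational and its interior still contains $\Sigma'$.

### C. Feasibility Analysis

*Proof of Theorem 5(a).* Dilate the layout by $R$, move each terminal a distance $b$ toward its partner, and put $Y_v$ at each point of type $v$. Linked centers are now at distance $D$, and all other pairs are at distance at least $D+b$. By (1), the weights between molecules form an operator of norm at most $C\eta$. By Lemma 2, it suffices to locate the spectrum of each $H_\lambda$ up to $o_\eta(1)\eta$.

For $H_\rho-\rho$, the links form a matching with entries $(1-2\epsilon+O(\kappa))\gamma\eta$. The rest has norm at most $C_dC_2e^{-D-b}$. Hence $\|H_\rho-\rho\|\le(1-\epsilon)\gamma\eta$.

For any other $\lambda$, unbonded molecules that share $\lambda$ are at least $2D$ apart, so their couplings can be neglected. This settles the private eigenvalues. For a channel, $(H_{\lambda_c}-\lambda_c)/\eta$ reduces to a direct sum of blocks
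$$\begin{pmatrix}\Delta_c/2-F_c&h\\h&-\Delta_c/2+F_c\end{pmatrix},\qquad h^2=h_c^2\big(1+O(\kappa)+o_L(1)\big).$$
Since $h_c^2=F_c(\Delta_c-F_c)$, their eigenvalues are $\pm\Delta_c/2+O(\kappa)+o_L(1)$. The multiplicity in $J_v$ is given by Lemma 2. ∎

### D. Structure Analysis

*Proof of Theorem 5(b).* We show that the formation splits into clusters, that each cluster must exchange trace with others, and that no channel can carry more than its intended share.

**Step 1: clusters.** Consider first a finite formation with spectrum contained in $\Lambda$. The elements of $\Lambda$ other than the $\nu_v$ are linearly independent over $\mathbb Q$, and each $\Lambda_v$ sums to zero. As the trace vanishes, the spectrum with multiplicities is a union of copies of sets $\Lambda_v$. Since $\rho$ is simple, there is exactly one copy.

Such formations have diameter at most some $D_0$. Otherwise Lemma 1(iv) would split some $\Lambda_v$ into two or more spectra, each of which would contain $\rho$.

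No infinite formation has spectrum in $\Lambda$. If one does, choose it with the least possible top eigenvalue $\lambda$. The projection onto the top eigenspace has rank one, so its diagonal tends to zero at infinity. Center the formation at robots that tend to infinity and take a local limit. The spectral projections are fixed polynomials in $A$, so the limit has spectrum in $\Lambda\cap(-\infty,\lambda)$. By minimality it is finite. It therefore has the eigenvalue $\rho\ge\lambda$, a contradiction.

Now let $x$ have spectrum in $\Sigma$. As $\eta\to0$, every local limit of such formations, centered at any robots, has spectrum in $\Lambda$. Hence, uniformly in $x$, the robots split into clusters of diameter at most $D_0+1$ whose mutual distances tend to infinity. Each cluster has its ordered eigenvalues within $o_\eta(1)$ of those of one $\Lambda_v$, and this $v$ is its type. Clusters and types depend only on distances.

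**Step 2: clusters are hard spheres.** Write $A=A_0+B$, where $B$ holds the weights between clusters, and let $\beta$ be the supremum of these weights. Then $\beta=o_\eta(1)$, and $\|B\|\le C\beta$ by (1). Apply Lemma 2, which gives the multiplicity in $J_v$. We index $H_\lambda$ by clusters. Its diagonal entries are their eigenvalues, and its other entries are couplings.

The top eigenvectors of the clusters have entries bounded below, so
$$\beta/C\le\|H_\rho-\rho\|\le\gamma\eta+C\beta^2.$$
Thus $\beta\le C\eta$. The centroids are therefore at least $R_*=\log(1/\eta)-C$ apart, and every $H_\lambda$ has spectrum within $C\eta^2$ of $\Sigma$.

Call two clusters *neighbors* if their centroids are within $(1+\theta)R_*$. Each cluster has fewer than $5^d$ neighbors. By (1), the entries of $H_\lambda$ between nonneighbors form an operator of norm $o_\eta(1)\eta$.

**Step 3: flows.** Fix a channel $c$ and write $\Delta=\Delta_c$. Listing the positive side first, write
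$$M=\frac{H_{\lambda_c}-\lambda_c}{\eta}=\begin{pmatrix}\Delta/2-X_+&Z\\Z^T&-\Delta/2+X_-\end{pmatrix}.$$
The *flow* $f_{I,c}$ of a cluster $I$ is its diagonal entry in $X_\pm$.

Rounding the spectrum of $M$ gives $\hat M$ with $\|M-\hat M\|\le2\epsilon$ and $\hat M^2=\Delta^2/4$. Its blocks satisfy $0\preceq\hat X_\pm\preceq\Delta$ and
$$\hat Z\hat Z^T=\hat X_+(\Delta-\hat X_+),\qquad\hat Z^T\hat Z=\hat X_-(\Delta-\hat X_-),\qquad\hat X_+\hat Z=\hat Z\hat X_-.\tag{3}$$
By the polar decomposition of $\hat Z$,
$$\hat X_+\text{ and }\hat X_-\text{ have the same spectrum in }(0,\Delta).\tag{4}$$
We also use an elementary bound. If $W\succeq0$ and its entries between nonneighbors have norm $o_\eta(1)$, then
$$\|W\|\le5^d\sup_IW_{II}+o_\eta(1).\tag{5}$$

A cluster $I$ of type $v$ and the molecule $Y_v$ both have trace zero. Their top and private eigenvalues differ by at most $2\epsilon\eta$, because a diagonal entry of $H_\lambda$ lies in the convex hull of its spectrum. Hence $\sum_cs_{v,c}(f_{I,c}-F_c)=O(\epsilon)$. With sums taken over lower channels, this reads
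$$f_{I,v}=1+\sum_cf_{I,c}+O(\epsilon)\qquad\text{for a nonroot,}\tag{6}$$
$$\sum_cf_{I,c}=\sum_cF_c+O(\epsilon)\qquad\text{for a root.}\tag{7}$$
Every flow lies in $[-2\epsilon,\Delta_c+2\epsilon]$. So (2), (6) and (7) give
$$f_{I,c}\le o_L(1)\Delta_c\quad\text{for every lower channel }c\text{ of }I.\tag{8}$$

**Step 4: every flow satisfies $f_{I,c}\le F_c+O(\epsilon)$.** We start with a color $\chi$. A terminal cluster has four robots and only one positive eigenvalue. Let $\phi$ be its top eigenvector and $\phi_\chi$ its eigenvector near $-\sigma_\chi$. Expanding $a_{ii}=0$ in eigenvectors gives $\sigma_\chi\phi_\chi(i)^2\le(\rho+o_\eta(1))\phi(i)^2$. Use this at one robot and Lemma 6 at the other three, to get
$$\sum_i\frac{|\phi_\chi(i)|}{\phi(i)}\le(1+O(\kappa))\sqrt{2/\sigma_\chi}.$$
Let $I,J$ be distinct terminal clusters of color $\chi$, with top eigenvectors $\phi,\phi'$. For any $i\in I$ and $j\in J$, the triangle inequality and Lemma 1(ii) give
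$$(H_\rho)_{IJ}\ge a_{ij}\sum_{k\in I}e^{-\|x_i-x_k\|}\phi(k)\sum_{l\in J}e^{-\|x_j-x_l\|}\phi'(l)=(9+O(\kappa))\,\phi(i)a_{ij}\phi'(j).$$
Combining the last two displays yields
$$|M_{IJ}|\le(1+O(\kappa))\,\frac{2}{9\sigma_\chi}\,\frac{(H_\rho)_{IJ}}\eta.$$
Each row of $H_\rho-\rho$ has norm at most $(\gamma+o_\eta(1))\eta$. Hence $\sum_{J\ne I}M_{IJ}^2\le(1+O(\epsilon))h_\chi^2$. The same sum for $\hat M$ equals $\hat f(\Delta-\hat f)$, where $\hat f=f_{I,\chi}+O(\epsilon)$. Since $h_\chi^2=\Delta-1$, (8) gives $f_{I,\chi}\le1+O(\epsilon)$.

Now move from the leaves of each module toward its root. Suppose that the bound holds in the lower channels of $w$. By (6), $f_{I,w}\le F_w+O(\epsilon)$ for clusters of type $w$. Denote the blocks $X_\pm$ of channel $w$ by $X_{\rm child}$ and $X_{\rm parent}$.

By Lemma 6, the off-diagonal part of $X_{\rm child}$ is dominated entrywise by that of $C_1^2H_\rho/\eta$. Its norm is thus at most $3\gamma C_1^2\le\epsilon$, and so $\|X_{\rm child}\|\le F_w+O(\epsilon)$. By (8), and by (5) applied to $X_{\rm parent}+2\epsilon$, we have $\|\hat X_{\rm parent}\|<\Delta$. Now (4) gives
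$$\|X_{\rm parent}\|\le F_w+O(\epsilon),\tag{9}$$
which completes the induction.

**Step 5: every flow satisfies $f_{I,c}=F_c+O(\epsilon)$.** For a root this follows from (7) and Step 4. Suppose that it holds for all clusters of the parent type of $w$. Subtract $X_{\rm parent}$ from the bound in (9) and apply (5). This gives $\|X_{\rm parent}-F_w\|=O(\epsilon)$.

By (4) and Step 4, the spectrum of $X_{\rm child}$ lies within $O(\epsilon)$ of $\{0,F_w\}$. This matrix is within $\epsilon$ of its diagonal, whose entries are at least $1-O(\epsilon)$ by (6). So they all equal $F_w+O(\epsilon)$. Then (6) and Step 4 give the claim for the lower channels of $w$.

**Step 6: property (H).** By Step 5 and (5), $\|\hat X_\pm\|=O(1)$ in every channel. By (3), every row and column of $\hat Z$ has squared norm $\Delta F_c(1+O(\epsilon))$. The same holds for $Z$ after its entries between nonneighbors are deleted. If a set $S$ on one side has $k$ neighbors on the other, summing squared entries gives $|S|(1-O(\epsilon))\le k(1+O(\epsilon))$. For $|S|\le2$ this forces $k\ge|S|$. ∎

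## IV. Control of Patterns by Bonds

Property (H) supplies neighbors, but it does not make two routes to the same grid position end at the same cluster. We obtain this from a lack of space.

### A. Scaffold Design

Write $B_G(g,r)$ for a ball in the path metric of a graph $G$.

**Lemma 9.** *Let $d\ge2$ and $0<\xi<1$. There are $0<\theta\le\xi$, $\ell\ge3$, $\Theta>0$ and a connected $\ell\mathbb Z^d$-periodic graph $G$, drawn on a packing with edges of length 1, such that the following hold.*

(i) *$G$ is periodically divided into finite signed rooted trees, its modules, in which siblings are more than 1 apart. The remaining edges, its links, join nonroot leaves of opposite signs and are collinear with the two adjacent edges. Endpoints of different links are at least 2 apart. Each negative module is a path on three vertices, linked at both ends.*

(ii) *The origin is a vertex of a positive module, and $\operatorname{dist}_G(0,\ell z)\le(\|z\|+\xi)\ell$ for $z\in\mathbb Z^d$ with $|z|_1\le2$.*

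(iii) *For $0\le r\le4$, we have $|B_G(0,r\ell)|\ge(r^d-\xi)\Theta$, while no packing has more than $(r^d+\xi)\Theta$ points in a ball of radius $(1+\theta)r\ell$.*

*Proof.* Let $P(s)$ be the largest size of a packing in $[0,s]^d$, and let $\delta=\lim P(s)/s^d>0$. Take $\Theta$ to be $\delta$ times the volume of a ball of radius $\ell$. Covering a ball by large cubes gives the upper bound in (iii) for small $\theta$ and large $\ell$. We build $G$ from three kinds of parts. Two points *touch* if their distance is 1.

*Hubs.* A hub in a compact convex set $K$ is a packing in $K$, connected by touching, that comes within distance 1 of every point of $K$. Every nonempty connected packing in $K$ extends to a hub. Indeed, move any uncovered point toward the packing until it touches, add it, and repeat.

*Blocks.* A block is a hub in $[0,s]^d$ with at least $P(s-1)$ points. To obtain one, freeze a hub in the bottom face and place a largest packing in $[0,s]^{d-1}\times[1,s]$. Lower all unfrozen points at the same speed, freezing each when it touches a frozen one. None passes the bottom face. Then extend the result to a hub.

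*Wires.* Consider a line through the convex sets of two distant hubs. Take its last point within distance 1 of the first hub and its first point within distance 1 of the second. From these two points, lay points at unit steps along the line until a gap of length in $(1,2]$ remains in the middle. Add a point that touches both ends of the gap. It exists because the unit sphere is connected. Its distance to a point moving along the line is convex, and cannot equal 1 on an interval longer than 2. It is therefore more than 1 from all other points of the wire.

*The skeleton.* Choose large numbers $s,q,q',r_1,\ell$ in this order, where $q,q'$ are integers and $q$ divides $q'$. The *highways* are the segments from $0$ to the points of $q^{-1}\mathbb Z^d$ of norm at most 5, together with their integer translates. Let $\Gamma$ be the union of the highways and the axis-parallel lines through $(q')^{-1}\mathbb Z^d$. Regard $\Gamma$ as a straight-line graph, with vertices at all grid points and crossings. Call a closed grid cell *free* if it meets no highway. The fraction of cells that are not free tends to zero as $q'\to\infty$.

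Dilate by $\ell$. Put a hub in the ball of radius $r_1$ about each vertex of $\Gamma$, and a wire along each edge. In each free cell take the concentric cube of relative side $1-1/s$. Starting from its lowest corner, fill it with a cubic array of blocks at spacing $s+100$. Join adjacent blocks by wires along the lines through their centers. Join the corner block to the hub at the lowest corner of the cell by a wire along the diagonal.

For large $r_1$, the wires that leave a ball are more than 1 apart. For large $\ell$, the whole configuration is a packing in which different parts touch only where a wire meets its own hubs.

*Modules.* A quarter of the way along each wire, take seven consecutive collinear points. Make the middle three a negative module rooted at its midpoint, and make the two adjacent edges links. Each remaining component consists of a hub and pieces of wire. Choose a depth-first spanning tree of its touching graph, rooted in the hub, as a positive module. Siblings in a depth-first tree are not adjacent, so they do not touch. Making all choices periodically gives (i).

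*Distances.* Start at a vertex of the hub at $0$, and let $y$ be a block point with $\|y\|\le4\ell$. Follow a highway to the nearest point of $(\ell/q)\mathbb Z^d$. Then follow grid lines to the corner of the cell of $y$, and cross the array. The length of this path in $G$ is at most
$$\|y\|+C(d)\,\ell/q+C(d,s)\,\ell/q'+C',$$
where $C'$ accounts for the hubs of $\Gamma$ and does not depend on $\ell$. The excess over $\|y\|$ is an arbitrarily small multiple of $\ell$, and the blocks have density arbitrarily close to $\delta$. This gives the lower bound in (iii). The highways also give the bound in (ii). Finally, translate the starting vertex to the origin. ∎

### B. Consistency Analysis

*Proof of Theorem 4.* Apply Lemma 9 with $3\xi<(\zeta/4)^d$.

The *window* of a module of $G$ is the set of $z\in\mathbb Z^d$ for which $\ell z$ is within $7\ell$ of the module if it is positive, or within $6\ell$ if it is negative. The window of a negative module is contained in the windows of the modules linked to it.

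We define a blueprint. A type is a pair $(g,\pi)$, taken modulo simultaneous translation by $10\mathbb Z^d$. Here $g$ is a vertex of $G$, and $\pi$ is the restriction of a pattern of $\Omega$ to the window of the module of $g$. We require that $\pi$ is not entirely blank. Trees, signs and directions are inherited from $G$, with $\pi$ constant on each tree. An endpoint of a link is a terminal if $\pi$ is not entirely blank on the window of the negative module of that link. Its color is the link together with the restriction of $\pi$ to that window, again modulo translation.

Apply Theorem 5. Let $\Sigma_\alpha$ be the union of the intervals $J_v$ over the types $v=(\ell z,\pi)$ with $\pi(z)=\alpha$. For $\omega\in\Omega$, the modules whose windows meet the support of $\omega$ form a layout. This proves (a).

For (b), consider the resulting $\theta$-assembly. Its *nodes* are the points of type $(\ell z,\pi)$ with $\pi(z)\ne\circ$, and $\pi(z)$ is the label. The claim about multiplicities follows at once.

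A *lift* of a path in $G$ is a sequence of assembly points whose types lie over its vertices. Consecutive points must be within $1+\theta$, and on opposite sides of a channel over the corresponding edge. If there are no blanks, every path can be lifted by (H). As $G$ is connected, nodes then exist.

Fix a node $I$ of type $(\ell z,\pi)$, and put $\mathcal B=B_G(\ell z,4\ell)$. We need three observations.

1. *Every path in $\mathcal B$ from $\ell z$ lifts from $I$, and every partial lift extends.* The window of each module that meets $\mathcal B$ contains all $z+y$ with $|y|_1\le2$. The symbols at these sites are preserved along a lift. Since $\pi(z)\ne\circ$, every link that is reached has a channel, and (H) applies.

2. *Two distinct lifts of a vertex extend to two distinct lifts of any adjacent vertex of $\mathcal B$.* If they use the same channel over that edge, this is (H). Otherwise their extensions have different types.

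3. *Lifts of different vertices of $\mathcal B$ are distinct.* Two such vertices are at most $8\ell$ apart, so they are not congruent modulo $10\ell\mathbb Z^d$.

Let $|y|_1\le2$. We claim that all lifts from $I$ of paths of length at most $3\ell$ from $\ell z$ to $\ell(z+y)$ have the same endpoint. Suppose that two endpoints differ. Then every vertex of $B_G(\ell(z+y),\ell)\subset\mathcal B$ has two lifts within $4(1+\theta)\ell$ of $I$, and every other vertex of $\mathcal B$ has at least one. By Lemma 9(iii),
$$(4^d-\xi)\Theta+(1-\xi)\Theta\le(4^d+\xi)\Theta,$$
which is false.

Call the common endpoint $\psi_I(y)$. For a unit step $y$ with $\pi(z+y)\ne\circ$, set $S_yI=\psi_I(y)$. Two shortest paths for unit steps have total length at most $3\ell$. Hence the claim and the first observation show that the maps $\psi_I$ make the nodes an $\Omega$-array. It is defined by distances and types alone, so it commutes with isometries.

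It remains to check the scale. By Lemma 9(ii),
$$\|\psi_I(y)-I\|\le(1+\theta)(\|y\|+\xi)\ell\le(\|y\|+\zeta)\ell.$$
Suppose that this distance is less than $(\|y\|-\zeta)\ell$, and put $r=\|y\|-\zeta/2$. The balls $B_G(\ell z,r\ell)$ and $B_G(\ell(z+y),\zeta\ell/4)$ are disjoint subsets of $\mathcal B$. Both lift to within $(1+\theta)r\ell$ of $I$. Lemma 9(iii) then gives $(\zeta/4)^d\le3\xi$, a contradiction. Returning to the original units, we take $T=\ell R_*$. ∎

**Remark 10 (Size of the constants).** The intervals are extremely narrow, and the number of robots per site is very large. Because we use compactness, we give no explicit bounds on either. They depend only on $\Omega$, $\zeta$ and the normed space, and not on the size of the formation. Each application below uses one fixed mask.

## V. Consequences for Spectral Control

Throughout this section the norm is arbitrary. In particular, both distances of [1] are covered.

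### A. Spectra That Exclude Periodicity

**Corollary 11.** *For $d\ge2$, there is a mask whose interior contains the spectrum of a uniformly discrete, relatively dense formation, but which contains the spectrum of no finite formation and of no formation periodic under a lattice of full rank.*

*Proof.* By Berger's theorem [12], some finite set of Wang tiles tiles the plane but admits no doubly periodic tiling. Let $\Omega$ consist of the patterns without blanks that are valid tilings on every plane parallel to $\mathbf e_1,\mathbf e_2$, and apply Theorem 4.

In an $\Omega$-array the maps $S_y$ are everywhere defined and generate an action of $\mathbb Z^d$. Suppose that a formation with spectrum in $\Sigma$ has finitely many robots up to its symmetries. Then $\mathbb Z^d$ acts on the finite, nonempty set of symmetry classes of nodes. Reading the labels along an orbit gives a doubly periodic tiling, which is impossible. ∎

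The restriction on $d$ is necessary. The following argument adapts the one-dimensional periodic approximation of [8].

**Proposition 12.** *Let $d=1$. If the interior of a mask contains the spectrum of a formation, then it contains the spectrum of a finite or periodic formation.*

*Proof.* Assume that the formation $x$ is infinite. Rounding positions to $\tau\mathbb Z$ changes $A$ by at most $(e^{2\tau}-1)\|A\|$ in norm. We may therefore regard $x$ as a word over a finite alphabet of occupation numbers. For any $r$, some subword of spatial length $r$ that begins with a robot occurs twice. Repeating the part between the two occurrences gives a periodic formation $x'$, all of whose windows of length $r$ occur in $x$.

Take a partition of unity $\sum_k\vartheta_k^2=1$ with bounded overlap, supports of length $r/3$ and Lipschitz constants $O(1/r)$. Cauchy–Schwarz gives $\sum_k\|[A(x'),\vartheta_k]\phi\|^2\le Cr^{-2}\|\phi\|^2$. So each $\lambda\in\operatorname{spec}A(x')$ has an approximate eigenvector, with error $O(1/r)$, supported in the middle third of a window. Copy this vector to the matching window of $x$. The additional error is $O(e^{-r/3})$. Thus $\lambda$ is within $O(1/r)$ of $\operatorname{spec}A(x)$, and it suffices to take $r$ large. ∎

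### B. Eigenvalue Counts

**Corollary 13.** *Let $d\ge2$, and let $\mathcal L$ be a recursively enumerable set of positive integers. There are a mask $\Sigma$ and submasks $\Sigma_1,\Sigma_2$ such that $N\in\mathcal L$ if and only if some finite formation has spectrum in $\Sigma$, exactly one eigenvalue in $\Sigma_1$ and exactly $N$ in $\Sigma_2$, counted with multiplicity. When such a formation exists, its spectrum can be taken in a fixed compact set $\Sigma'\subset\operatorname{int}\Sigma$.*

*In particular, for one fixed mask, the existence of a finite solution to Problem 3 is undecidable.*

*Proof.* Take a Turing machine, possibly nondeterministic, that accepts $\mathcal L$ in unary on a one-sided tape. It accepts by erasing its tape and removing its head. Let $\Omega$ consist of all translates of its accepting tableaux, drawn as rectangles in a coordinate plane and surrounded by blanks.

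The bottom row consists of a start letter $\mathsf s$ that carries the head, then $N$ input letters $\mathsf i$, and then empty cells. The letters $\mathsf s$ and $\mathsf i$ occur only in this row, and later rows use copies of them. The top row consists of empty cells. Apply Theorem 4 and put $\Sigma_1=\Sigma_{\mathsf s}$, $\Sigma_2=\Sigma_{\mathsf i}$. Part (a) gives the required formation for $N\in\mathcal L$, with a number of robots proportional to the area of the tableau.

Conversely, take a connected component of a finite $\Omega$-array. Locally it is part of a rectangle, so the pairs $(k,l)$ for which $S_{\mathbf e_1}^kS_{\mathbf e_2}^lI$ is defined form a product of two intervals. The maps $S_y$ are injective, so each interval is either finite or all of $\mathbb Z$ with periodic labels. Every $3\times3$ window occurs in a pattern of $\Omega$.

Suppose that the component contains $\mathsf s$ or $\mathsf i$. It then has a bottom row, and hence also a top row. If it were horizontally periodic, its bottom row would consist only of letters $\mathsf i$. No head would ever appear, and the top row could not be empty. So it is a finite rectangle, whose nodes are distinguished by their distances to the sides. By the usual legal-window argument [13], it is an accepting tableau. If the array contains exactly one $\mathsf s$, all $N$ letters $\mathsf i$ lie in a single tableau, and $N\in\mathcal L$. ∎

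### C. Truncated Spectral Moments

For $n$ robots, let $m_k(x)=\frac1n\operatorname{tr}A(x)^k$. The relaxed problem of [1] prescribes $m_1,\dots,m_s$. Its decision version takes as input $n$, rational targets $m_1^\star,\dots,m_s^\star$ and a rational tolerance $\tau$. An algorithm must answer *yes* if some $n$-robot formation matches all targets within $\tau$, and *no* if none matches them within $2\tau$.

**Corollary 14.** *Let $d\ge2$. No algorithm solves this problem in time polynomial in the length of the input, with $n$ written in binary. Unless $\mathsf{EXP}=\mathsf{NEXP}$, none solves it in time polynomial in $n$ and that length. Both statements hold already for $s=O(\log n)$ and $\tau=n^{-O(1)}$.*

*Proof.* Apply Corollary 13 to a set $\mathcal L$ that is $\mathsf{NEXP}$-complete when written in binary. Each $N\in\mathcal L$ then has a witness with $n\le2^{\operatorname{poly}(\log N)}$ robots.

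Fix a rational polynomial $p$ with $|p|\le1/2$ on $\Sigma'$ and $p\ge1$ on $\mathbb R\setminus\Sigma$. One is obtained by approximation on $[-5,5]$, followed by adding a high even power of $\lambda/4$. For $i=1,2$, fix a rational polynomial $q_i$ that maps $\Sigma_i$ into $[3/4,1]$ and $\Sigma\setminus\Sigma_i$ into $[0,1/4]$. Put
$$P_0=p^{2k},\qquad P_i=\sum_{l>k/2}\binom kl q_i^l(1-q_i)^{k-l}.$$
For a suitable $k=O(\log n)$, we have $P_0\le1/(10n)$ on $\Sigma'$, and $P_i$ is within $1/(10n)$ of the indicator of $\Sigma_i$ on $\Sigma$.

For a witness, the vector $(\operatorname{tr}P_i(A))_{i=0}^2$ is within $1/10$ of $(0,1,N)$ in each coordinate. Conversely, if it is within $1/2$ for some $n$-robot formation, then that formation has spectrum in $\Sigma$ and the required counts, so $N\in\mathcal L$. These traces are affine functions of the first $s=O(\log n)$ moments, with coefficients of size $n^{O(1)}$. Choose $\tau=n^{-O(1)}$ so that changing the moments by $2\tau$ changes each trace by at most $1/10$.

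To test whether $N\in\mathcal L$, guess $n$ and targets $m_l^\star\in\tau\mathbb Z$ with $|m_l^\star|\le3^l+1$. Check that the corresponding traces are within $1/5$ of $(0,1,N)$, and accept if the supposed algorithm answers *yes* within its time bound. Some guess is accepted exactly when $N\in\mathcal L$, and each guess has $\operatorname{poly}(\log N)$ bits.

An algorithm of the first kind would give $\mathsf{NEXP}=\mathsf{NP}$, contrary to the nondeterministic time hierarchy theorem [14]. With an algorithm of the second kind, trying all guesses would give $\mathsf{NEXP}=\mathsf{EXP}$. ∎

## VI. Conclusions and Future Research

In dimension two and higher, eigenvalue intervals alone can impose arbitrary tiling rules on a network of identical robots with exponential weights. They can exclude all periodic order and, together with two eigenvalue counts, encode arbitrary computation. Efficient general guarantees for spectral control must therefore restrict the targets, unless $\mathsf{EXP}=\mathsf{NEXP}$. These are worst-case results, and they do not address typical targets such as those simulated in [1].

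We have not treated the Laplacian, where the zero-trace argument is unavailable, or a number of moments that is independent of $n$. It would also be interesting to determine how few intervals suffice to exclude periodicity.
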